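# Blind Deconvolution without Coding: The Sparsity-Ambiguity Exponent for Low-Density Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choudhary and Mitra found unidentifiable signals for blind deconvolution inside a wide class of sparsity patterns, and concluded that coding is necessary. This paper shows that unidentifiable signals occupy very few supports, and determines how few. Consider the noiseless linear convolution of an $s$-sparse signal and a $t$-sparse channel of length $N$, with $t\ge2$ and both supports unknown. Suppose that $s$ and $N/s$ exceed a large constant depending only on $\varepsilon$. Call a support of size $s$ ambiguous if some nonzero amplitudes on it and some channel produce an ambiguity other than scale, delay and exchange. We prove that the number of ambiguous supports is $\binom Ns^{\kappa\pm\varepsilon}$, where $\kappa=\min\{1,\max\{1/2,\,t/(2s)\}\}$. Thus, when $t/s$ is bounded away from $2$ from below, almost every support is identifiable for all nonzero amplitudes and all channels, up to a small linear sparsity. The proof rests on a structure theorem for sparse solutions of arbitrary polynomial equations. In the same sparsity range, it also shows that a fixed nondegenerate network of sums and convolutions determines inputs with typical supports up to the symmetries of the network. The results concern uniqueness and give no efficient algorithm.

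## I. Introduction

Blind deconvolution asks for two signals given only their convolution. Without prior information the answer is far from unique, since the roots of the output polynomial can be divided between the factors in many ways. In multipath communication and several imaging problems, the natural prior is sparsity in the canonical basis. Choudhary and Mitra [1] asked whether this prior suffices. They constructed unidentifiable families inside prescribed sparsity patterns and bounded their dimension from below.

A lower bound on ambiguity does not tell us which sparse signals are safe. This paper supplies a converse in terms of supports, and keeps the amplitudes adversarial as in [1]. At low density, an ambiguity requires the support of the signal to belong to an exponentially rare family, unless the channel is allowed about twice as many taps as the signal. We determine the size of this family to first order in the exponent. The method applies to any fixed system built from sums and convolutions.

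### A. Related Work

The unconstrained ambiguity space is described in [2]. In [1, Theorem 2], signals of lengths $m$ and $n$ must vanish on given sets $\Lambda_1$ and $\Lambda_2$ that avoid the first two and last two indices. The unidentifiable set is shown to have dimension at least $m+n-1-p_1-p_2$, where $p_j=|\Lambda_j\cup(\Lambda_j-1)|$.

Later identifiability results replace the canonical basis. Li, Lee and Bresler [3] treat generic bases. Kech and Krahmer [4] prove that circular convolution of length $N$ is injective up to scale on $s$-sparse and $t$-sparse vectors, in almost every pair of bases, once $N\ge2(s+t)-2$. The canonical basis lies in the exceptional set. Recovery guarantees for deconvolution and demixing with random codes appear in [5], [6].

Guarantees in the canonical basis, such as [7], [8], assume random amplitudes and restrictions on the filter. For the related phase retrieval problem, [9] treats generic amplitudes. The uniqueness condition of [10] allows arbitrary amplitudes, but it requires a support without repeated differences, which forces $s=O(\sqrt N)$. The results below allow arbitrary amplitudes and an arbitrary sparse channel at sparsity proportional to $N$.

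Algebraic equations in sparse polynomials have been studied in depth by Schinzel [11] and by Fuchs, Mantova and Zannier [12]. There the number of terms is fixed while the degree grows. Here it may be a constant fraction of the degree. Our counting step adapts the linear algebra argument of Rónyai, Babai and Ganapathy [13] for zero patterns of polynomials. The choice of block shape uses the pigeonhole iteration familiar from regularity lemmas.

### B. Contributions and Organization

Items 2 to 4 below assume that $s$ and $N/s$ exceed a large constant.

1. We prove a structure theorem for sparse solutions of polynomial equations. Apart from a part whose support has few possibilities, a solution consists of blocks of bounded size that can be moved independently (Theorem 1).
2. We determine the exponent of the number of ambiguous supports for every channel sparsity $t\ge2$ (Theorem 2). For $t\le s$, the construction of [1] attains it.
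3. We show that a signal with a typical support behaves like a prime among polynomials of comparable sparsity (Theorem 3). A pair with typical supports remains identifiable when almost $s/2$ output samples are corrupted (Theorem 4).
4. We extend identifiability on typical supports to blind demixing, multi-hop cascades and all fixed nondegenerate networks, without coding (Corollary 2 and Theorem 5).

Section II gives the model and an example. Section III treats blind deconvolution, Section IV treats networks, and Section V concludes. The proofs are in Appendices A to E.

### C. Notational Conventions

Write $[n]=\{0,\dots,n-1\}$. A vector in $\mathbb C^n$ is identified with a polynomial of degree less than $n$ in the delay variable $w$, and $\mathcal P_n$ is the space of these polynomials. Linear convolution is then multiplication. Put $\mathbb F=\mathbb C(w)$.

A *monomial* in $w$ is an element $\alpha w^j$ with $\alpha\ne0$ and $j\in\mathbb Z$. The number of terms of a Laurent polynomial $x$ is $\|x\|_0$, and its least exponent is $\operatorname{ord}x$, with $\operatorname{ord}0=\infty$. The support of a tuple is the union of the supports of its entries. The *restriction* of a tuple to a set keeps, in every entry, the terms with exponents in that set.

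## II. Background

### A. System Model

Let $\Sigma_s=\{x\in\mathcal P_N:1\le\|x\|_0\le s\}$. The receiver observes

$$z=x\star y,\qquad (x,y)\in\mathcal K=\Sigma_s\times\Sigma_t,\tag{1}$$

and knows neither support. It cannot distinguish $(x,y)$ from feasible pairs of the form

$$(\mu x,\ \mu^{-1}y)\quad\text{or}\quad(\mu y,\ \mu^{-1}x),\qquad \mu\text{ a monomial}.\tag{2}$$

We call these pairs *equivalent* to $(x,y)$.

**Definition 1 (Identifiability).** A pair $(x,y)\in\mathcal K$ is *identifiable* if every pair in $\mathcal K$ with the same convolution is equivalent to it. An $s$-element set $A\subseteq[N]$ is *$t$-ambiguous* if there is an unidentifiable pair $(x,y)\in\mathcal K$ with $\operatorname{supp}x=A$.

An adversary may therefore choose the nonzero amplitudes of $x$, and the whole channel $y$, after seeing $A$. Our identifiability results hold in the range

$$C\le s\le N/C,\tag{3}$$

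where $C$ depends only on the parameters that the statement declares fixed. Throughout, $0<\varepsilon<1$. The positive results are proved over $\mathbb C$ and the counterexamples are real, so the counts hold for real signals too.

### B. An Overview of the Results

The simplest case has two supports of equal size.

**Corollary 1.** Fix $\varepsilon$, assume (3), and let $t=s$. Among the $\binom Ns^2$ pairs of $s$-element subsets of $[N]$, the number that are the supports of an unidentifiable pair lies between $\binom Ns^{1-\varepsilon}$ and $\binom Ns^{1+\varepsilon}$.

An example of the type found in [1] explains the square root. Put $u=1+w^3+w^8$ and $v=1+w^4+w^6$, and let

$$\begin{aligned}
x&=(1+w)u=(1,1,0,1,1,0,0,0,1,1),& y&=(1+2w)v=(1,2,0,0,1,2,1,2,0,0),\\
x'&=(1+2w)u=(1,2,0,1,2,0,0,0,1,2),& y'&=(1+w)v=(1,1,0,0,1,1,1,1,0,0).
\end{aligned}$$

Then $xy=x'y'$. The restriction of $(x,y,x',y')$ to $\{8,9\}$ is the block $w^8(1+w,\,0,\,1+2w,\,0)$. This block can be rescaled or moved without disturbing the identity. It spends two nonzero entries of $x$ on one freely chosen position, so the construction reaches about $\binom Ns^{1/2}$ supports for $x$.

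The difficulty is to exclude other mechanisms. When $s\gg\sqrt N$, a typical output sample is a sum of many products, and the adversary can arrange cancellations among them. We show that movable blocks account for almost all the freedom in the supports, whatever cancellations occur.

This is consistent with [1, Theorem 2]. The signals constructed there have the form $(\cos\theta-w\sin\theta)u$, with both $u$ and $wu$ inside the allowed pattern. They vanish at every allowed index that has no allowed neighbor, so they fill only a small part of a typical sparse pattern.

## III. Identifiability under Canonical Sparsity

### A. Representation of Sparse Solutions

**Theorem 1.** For integers $q,d\ge1$ and $0<\delta<1$, there is a constant $K$ with the following property. For all integers $1\le W\le n$, there is a family $\mathcal E$ of subsets of $[n]$ with

$$|\mathcal E|\le n^K K^W(n/W)^{\delta W}$$

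such that every $M\in\mathcal P_n^q$ with $|\operatorname{supp}M|\le W$ is a sum $M_0+M_1+\dots+M_r$ of tuples with pairwise disjoint supports, where:

1. $\operatorname{supp}M_0\in\mathcal E$.
2. There are a set $\Gamma\subseteq[n]$ with $|\Gamma|\le K$ and points $a_1,\dots,a_r\in[n]$ such that $\operatorname{supp}M_j\subseteq a_j+\Gamma$ for $j\ge1$.
3. For every $F\in\mathbb C[X_1,\dots,X_q]$ of degree at most $d$,

$$F(M)=0\ \Longrightarrow\ F\Big(M+\sum_{j\ge1}\tau_jM_j\Big)=0\ \text{ identically in }\tau.\tag{4}$$

*Proof:* Appendix A.

We call $M_1,\dots,M_r$ *blocks*. Since (4) is a polynomial identity, the $\tau_j$ may be taken in $\mathbb F$. In particular, the blocks can be delayed independently. Up to factors exponential in $W$, there are $(n/W)^W$ supports of size $W$, so $\mathcal E$ is small when $W$ and $n/W$ are large. A typical support must therefore contain many blocks.

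Given $k\le q$ and $i\le k$, call a block *$i$-pure* if its first $k$ entries together have exactly one term, and that term is in entry $i$.

**Lemma 1.** Fix integers $q\ge k\ge1$ and $d,\lambda\ge1$, fix $\varepsilon$, and assume (3). For every $\beta\in[0,k]$, all but at most $\binom Ns^{\beta+\varepsilon}$ tuples $(A_1,\dots,A_k)$ of $s$-element subsets of $[N]$ have the following property.

Let $M=(x_1,\dots,x_q)\in\mathcal P_{\lambda N}^q$ have at most $\lambda s$ terms in each entry, with $\operatorname{supp}x_i=A_i$ for $i\le k$. Then there are $J>\beta s$ blocks satisfying (4), each nonzero in at least one of its first $k$ entries. They are restrictions of $M$ to pairwise disjoint sets of size at most $C$. For each $i\le k$, more than $(2\beta-2k+1)s$ of them are $i$-pure.

*Proof:* Appendix B.

### B. Canonical-sparse Blind Deconvolution

**Theorem 2.** Fix $\varepsilon$ and assume (3). For every $t\ge2$, the number $U$ of $t$-ambiguous $s$-element subsets of $[N]$ satisfies

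$$\binom Ns^{\kappa-\varepsilon}\le U\le\binom Ns^{\kappa+\varepsilon},
\qquad
\kappa=\begin{cases}1/2,&t\le s,\\ t/(2s),&s\le t\le2s,\\ 1,&t\ge2s.\end{cases}$$

*Proof:* Appendix C.

We make three observations.

1. Suppose that $t\le(2-\gamma)s$ with $0<\gamma\le1$. All but a fraction $\binom Ns^{-\gamma/2+\varepsilon}$ of the supports are then identifiable for all nonzero amplitudes and all $t$-sparse channels simultaneously.
2. The ratio $2$ is sharp. For $t\ge2s$, the proof shows that every support avoiding the last index is ambiguous.
3. Some bound on the density is necessary. Let $s\ge4$ be even and $A=\{a_1<\dots<a_s\}$. The signal $x=\sum_j(w^{a_{2j-1}}-w^{a_{2j}})$ equals $(1-w)u$, where $\|u\|_0=\sum_j(a_{2j}-a_{2j-1})$. For uniform $A$, this has mean $s(N+1)/(2s+2)\le N/2$. If $\|u\|_0\le s$, the pairs $(x,1)$ and $(u,1-w)$ are feasible and inequivalent. By Markov's inequality, at least a fraction $1-N/(2s)$ of the supports are $2$-ambiguous. So the upper bound fails at every fixed density in $(1/2,1)$.

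### C. Two Extensions

The first extension allows any fixed number of factors, and competitors that are denser by any fixed ratio.

**Theorem 3.** Fix integers $l\ge2$ and $\lambda\ge1$, fix $\varepsilon$, and assume (3). All but at most $\binom Ns^{1/2+\varepsilon}$ of the $s$-element sets $A\subseteq[N]$ have the following property. Suppose that $\operatorname{supp}x_1=A$ and

$$x_1\star\dots\star x_l=x_1'\star\dots\star x_l',$$

with all factors in $\Sigma_{\lambda s}$. Then $x_i'=gx_1$ for some $i$ and some Laurent polynomial $g$ with at most $C$ terms.

*Proof:* Appendix C.

This is Euclid's lemma for sparse polynomials. Although $x_1$ splits into linear factors over $\mathbb C$, every such sparse factorization keeps its nonzero roots together.

The second extension concerns gross errors in the output.

**Theorem 4.** Fix an integer $\lambda\ge2$, fix $\varepsilon$, and assume (3). For $0\le\theta<1$, all but a fraction $\binom Ns^{-(1-\theta)/2+\varepsilon}$ of the pairs $(A,B)$ of $s$-element subsets of $[N]$ have the following property. If $x$ and $y$ have supports $A$ and $B$, and $(x',y')\in\Sigma_{\lambda s}^2$ is not equivalent to $(x,y)$, then

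$$\|x\star y-x'\star y'\|_0>\theta s.$$

*Proof:* Appendix D.

Hence $(x,y)$ is still determined after up to $\theta s/2$ samples of $z$ are replaced by arbitrary values. The restriction $\theta<1$ is necessary, since doubling one tap of $y$ changes exactly $s$ samples.

## IV. Identifiability Results for Relay Networks

In the relay model of [1], all relay-to-destination channels are scaled and delayed copies of one response. This reduces the output to a single convolution. Theorem 1 lets us treat unrelated responses and any fixed number of hops.

### A. Parallel Multi-hop Paths

Suppose that $p$ paths, each with $l\ge2$ unknown factors, are superposed at one receiver:

$$z=\sum_{i=1}^p x_{i1}\star\dots\star x_{il}.\tag{5}$$

The case $l=2$ is blind demixing, and the case $p=1$ is a cascade.

**Corollary 2.** Fix $p\ge1$, $l\ge2$ and $\varepsilon$, and assume (3). For all but a fraction $\binom Ns^{-1/2+\varepsilon}$ of the arrays of $s$-element supports, the following holds. Every array $(x_{ij})$ with these supports is the only solution of (5) in $\mathcal P_N^{pl}$ with at most $pls$ terms in total, up to:

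- reordering the paths,
- reordering the factors within a path, and
- multiplying the factors by monomials whose product along each path is $1$.

### B. Arbitrary Networks

A feedforward network of sums and convolutions computes $z=\Phi(x_1,\dots,x_k)$ for some $\Phi\in\mathbb C[X_1,\dots,X_k]$.

**Definition 2.** The network is *nondegenerate* if the partial derivatives of $\Phi$ are linearly independent over $\mathbb C$. A *symmetry* is a map $X\mapsto LX+b$ such that $\Phi(LX+b)=\Phi(X)$ identically, where $b\in\mathbb F^k$ and $L$ permutes the inputs and multiplies them by monomials.

Nondegeneracy excludes networks such as $X_1+X_2$, in which taps can be moved freely between inputs. A symmetry is an ambiguity of the formula $\Phi$ itself, present for all inputs.

**Theorem 5.** Fix $k$, $d$ and $\varepsilon$, and assume (3). For all but a fraction $\binom Ns^{-1/2+\varepsilon}$ of the tuples $(A_1,\dots,A_k)$ of $s$-element subsets of $[N]$, the following holds for every nondegenerate $\Phi$ of degree at most $d$. If $x,x'\in\mathcal P_N^k$ satisfy

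$$\operatorname{supp}x_i=A_i\ \text{ for all }i,\qquad \sum_i\|x_i'\|_0\le ks,\qquad\Phi(x')=\Phi(x),$$

then $x'=Lx+b$ for a symmetry of $\Phi$. The vector $b$ is determined by $\Phi$ and $L$, and it is zero if $\Phi$ is homogeneous.

*Proof:* Appendix E.

## V. Conclusions

At low density, canonical sparsity gives identifiability for all nonzero amplitudes on all but exponentially few supports, provided that $t/s$ is bounded away from $2$ from below. For $t\le s$, the ambiguous supports number roughly the square root of all supports, and the construction of Choudhary and Mitra is optimal in the exponent. The same block structure governs every fixed network of sums and convolutions.

The constant $C$ in (3) is effective but very large, and we have not determined the largest admissible density. The proof uses the order of the exponents, so it does not cover circular convolution. It also gives neither an efficient decoder nor stability under noise on every sample.

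## Appendix A: Proof of Theorem 1

We cut $M$ into well-separated blocks. As long as the remaining blocks are not freely movable, the position of one of them can be read from the order of a polynomial in the blocks already located. The following lemma, based on the argument of [13], shows that positions found in this way have few possibilities, even though the amplitudes are unknown.

**Lemma 2.** Suppose that for each $i\le m$ and each sequence $(o_1,\dots,o_{i-1})$ of nonnegative integers we are given a polynomial $P_{o_1,\dots,o_{i-1}}(\xi,w)$, of degree at most $\Delta$ in $\xi=(\xi_1,\dots,\xi_V)$. Call a sequence of integers $(o_1,\dots,o_m)$ *realizable* if some $\xi\in\mathbb C^V$ satisfies

$$\operatorname{ord}P_{o_1,\dots,o_{i-1}}(\xi,\cdot)=o_i\qquad(1\le i\le m).$$

Then at most $2^{V+\Delta m}$ sequences are realizable.

*Proof:* For each realizable $o$, choose a witness $\xi^o$. Let $R_o(\xi)$ be the product over $i$ of the coefficient of $w^{o_i}$ in $P_{o_1,\dots,o_{i-1}}(\xi,w)$. Then $R_o(\xi^o)\ne0$.

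Suppose that $o$ precedes a realizable $o'$ lexicographically, and let $i$ be the first index at which they differ. Since $o_i<o_i'$, the $i$th factor of $R_o$ vanishes at $\xi^{o'}$. The matrix $(R_o(\xi^{o'}))$ is therefore triangular with nonzero diagonal, so the $R_o$ are linearly independent. They have degree at most $\Delta m$, so there are at most $\binom{V+\Delta m}{V}\le2^{V+\Delta m}$ of them. ∎

We also use the bound

$$\sum_{j\le x}\binom nj\le\rho^{-x}(1+\rho)^n\le\rho^{-x}e^{\rho n}\qquad(0<\rho\le1).\tag{6}$$

In this appendix, "bounded" means bounded in terms of $q$, $d$ and $\delta$. The symbol $O(w^j)$ denotes a polynomial of order at least $j$, and $O(w^\infty)=0$. Fix $M$ and put $S=\operatorname{supp}M$.

**Step 1: Test polynomials.** Let $0\in\Gamma\subseteq[n]$. For $0\le\ell\le d$, let $\mathcal G_\ell$ be the space of polynomials in $X_1,\dots,X_q$ of degree at most $\ell$ whose coefficients are polynomials in $w$ supported on the $(d-\ell)$-fold sumset of $\Gamma$. The zero-fold sumset is $\{0\}$, so $\mathcal G_d$ consists of the polynomials $F$ in the theorem. Each $\mathcal G_\ell$ has dimension at most $h=\binom{q+d}{d}|\Gamma|^d$ over $\mathbb C$.

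Put $\nu(G)=\operatorname{ord}G(M)$. Let $D(\Gamma)$ be the set of finite values of $\nu$ on $\mathcal G_0\cup\dots\cup\mathcal G_d$. Polynomials with distinct finite orders are linearly independent, and $\deg G(M)<dn$. Hence

$$|D(\Gamma)|\le(d+1)h,\qquad 0\in D(\Gamma)\subseteq[dn].$$

**Step 2: Separated blocks.** Define

$$\Gamma_0=\{0\},\qquad\Gamma_{i+1}=\big(\Gamma_i+D(\Gamma_i)-D(\Gamma_i)\big)\cap[n].$$

These sets increase with $i$. Let $\chi_i$ be the least size of a set $T\subseteq[n]$ with $S\subseteq T+\Gamma_i$. Since $W\ge\chi_0\ge\chi_1\ge\dots\ge0$, some $i\le2/\delta$ satisfies $\chi_i-\chi_{i+1}\le\delta W/2$.

Fix this $i$, and put $\Gamma=\Gamma_i$ and $D=D(\Gamma)$. The numbers $|\Gamma|$, $|D|$ and $h$ are bounded. Choose a covering set $T$ of size $\chi_i$, and partition $S$ into sets $S_a\subseteq a+\Gamma$ for $a\in T$. Let $M[a]$ be the restriction of $M$ to $S_a$.

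Join two points $a<a'$ of $T$ when $a'-a\in D-D$. For such a pair, $S_a\cup S_{a'}\subseteq a+\Gamma_{i+1}$. A matching with $j$ edges therefore gives $\chi_{i+1}\le\chi_i-j$. It follows that a maximal matching covers at most $\delta W$ points.

Let $T_0$ consist of the points of a maximal matching together with $T\cap(D-D)$. Put $T_1=T\setminus T_0$. No two points of $T_1$ are joined, and none lies in $D-D$. Thus

$$\text{the sets }D\text{ and }a+D\ (a\in T_1)\text{ are pairwise disjoint}.\tag{7}$$

**Step 3: Locating one block.** For $B\subseteq T_1$ and $\tau\in\mathbb C^B$, put $M^\tau=M+\sum_{a\in B}\tau_aM[a]$. Say that $B$ is *invisible* to $G$ if

$$G(M^\tau)=G(M)+O(w^{\nu(G)+1})\qquad\text{for all }\tau.$$

Every $B$ is invisible to every member of $\mathcal G_0$.

*Claim.* If $B$ is not invisible to every member of $\mathcal G_0\cup\dots\cup\mathcal G_d$, then there are $G$ in this union and $a\in B$ with

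$$\operatorname{ord}G\Big(\sum_{b\in T\setminus B}M[b]\Big)\in a+D.\tag{8}$$

Choose $G\in\mathcal G_\ell$ to which $B$ is not invisible, with $\ell$ as small as possible. Then $\ell\ge1$. For $a\in B$, define

$$G_a=\sum_{j=1}^q w^{-a}M[a]_j\,\frac{\partial G}{\partial X_j},\qquad o_a=a+\nu(G_a).$$

The entries of $w^{-a}M[a]$ are supported on $\Gamma$, so $G_a\in\mathcal G_{\ell-1}$. Hence $o_a\in(a+D)\cup\{\infty\}$, and $B$ is invisible to $G_a$. By the chain rule,

$$\frac{\partial}{\partial\tau_a}G(M^\tau)=w^aG_a(M^\tau)=w^aG_a(M)+O(w^{o_a+1}).$$

Integrating each coefficient along the segment from $0$ to $\tau$ gives

$$G(M^\tau)=G(M)+\sum_{a\in B}\tau_a\Big(w^aG_a(M)+O(w^{o_a+1})\Big).\tag{9}$$

The bracket indexed by $a$ has order exactly $o_a$, and it is zero if $o_a=\infty$.

Let $o=\min_{a\in B}o_a$. Since $B$ is not invisible to $G$, (9) shows that $o$ is finite and $o\le\nu(G)$. By (7), the minimum is attained at a single $a$, and $o\ne\nu(G)$. Setting every $\tau_b=-1$ in (9) therefore gives a polynomial of order exactly $o\in a+D$. This proves the claim.

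**Step 4: Peeling.** Start with $B=T_1$. While the claim applies, remove from $B$ the point that it supplies. This produces points $a_1,\dots,a_m$ with $m\le W$, polynomials $G^{(j)}\in\mathcal G_{\ell_j}$, and numbers $\nu_j\in D$ such that

$$\operatorname{ord}G^{(j)}\Big(\sum_{a\in T_0}M[a]+M[a_1]+\dots+M[a_{j-1}]\Big)=a_j+\nu_j\qquad(1\le j\le m).\tag{10}$$

The final set $B$, which may be empty, is invisible to every $F\in\mathcal G_d$. If $F(M)=0$, then $\nu(F)=\infty$, so $F(M^\tau)=0$ for all $\tau$.

Take the $M[a]$ with $a\in B$ as the blocks, and let $M_0$ be the rest of $M$. Assertions 2 and 3 follow.

**Step 5: Counting.** Let $\mathcal E$ be the family of all sets $\operatorname{supp}M_0$ obtained in this way. To each $M$, attach a *record* consisting of:

- the sets $\Gamma$, $D$ and $T_0$;
- the shapes $S_a-a\subseteq\Gamma$ for $a\in T_0$;
- the number $m$ and, for each $j\le m$, the shape $S_{a_j}-a_j$ and the numbers $\ell_j$ and $\nu_j$.

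The positions $a_j$ are not recorded.

The sets $\Gamma$ and $D$ are subsets of $[dn]$ of bounded size. By (6) with $\rho=W/n$, the matched points have at most $e^W(n/W)^{\delta W}$ possibilities. Given $D$, the rest of $T_0$ has boundedly many. The remaining data consist of $m$ and a bounded choice for each of at most $W$ points. So there are at most $n^{K_1}K_1^W(n/W)^{\delta W}$ records, with $K_1$ bounded.

Fix a record. Let $\xi$ be a list of variables for the amplitudes on the recorded shapes and for the coefficients of $G^{(1)},\dots,G^{(m)}$. There are at most $(q+h)W$ such variables.

Given $o_1,\dots,o_{j-1}$, let $P_{o_1,\dots,o_{j-1}}(\xi,w)$ be the polynomial whose order is taken in (10), with the $j'$th peeled shape placed at $o_{j'}-\nu_{j'}$ for each $j'<j$. If one of these positions is negative, set $P=0$. This polynomial depends only on the record and on $o_1,\dots,o_{j-1}$, and its degree in $\xi$ is at most $d+1$.

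By (10), every $M$ with this record gives a realizable sequence $(a_j+\nu_j)_{j\le m}$. Lemma 2 allows at most $2^{(q+h+d+1)W}$ such sequences. The record and the sequence together determine $\operatorname{supp}M_0$, which gives the bound on $|\mathcal E|$. ∎

## Appendix B: Proof of Lemma 1

Apply Theorem 1 with $n=q\lambda N$, $W=q\lambda s$ and $\delta=\varepsilon/(2q\lambda)$. Then $n/W=N/s$. Fix a decomposition of each $M$. Call a block *active* if it is nonzero in one of its first $k$ entries. Call $(A_1,\dots,A_k)$ *exceptional* if some $M$ as in the lemma has at most $\beta s$ active blocks.

For an exceptional tuple, every $A_i$ lies in a set $E\cup(T'+\Gamma)$, where $E\in\mathcal E$, $|T'|\le\beta s$ and $|\Gamma|\le K$. This set has at most $W+Kks$ elements. By (6) with $\rho=s/N$, the number of exceptional tuples is at most

$$|\mathcal E|\,(n+1)^K\,e^W(N/s)^{\beta s}\,2^{k(W+Kks)}\le N^{K_2}K_2^{\,s}(N/s)^{(\beta+\varepsilon/2)s},$$

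where $K_2$ depends only on the fixed parameters.

We have $N^{K_2}\le(N/s)^{K_2}2^{K_2s}$. Choose $C\ge K$ so large that (3) implies $K_2\le\varepsilon s/4$ and $2^{K_2}K_2\le(N/s)^{\varepsilon/4}$. The count is then at most

$$(N/s)^{(\beta+\varepsilon)s}\le\binom Ns^{\beta+\varepsilon}.$$

For a tuple that is not exceptional, keep the $J>\beta s$ active blocks and set the other $\tau_j$ to zero. Let $n_i\le s$ be the number of $i$-pure blocks. Every active block that is not pure uses at least two of the $ks$ terms of $x_1,\dots,x_k$. Thus, for each $i$,

$$ks\ge2J-\sum_{i'}n_{i'}\ge2J-n_i-(k-1)s.$$

This gives $n_i>(2\beta-2k+1)s$. ∎

## Appendix C: Proofs of Theorems 2 and 3 and Corollary 1

We use the following fact. If a Laurent polynomial has at least two terms, then so does its product with any nonzero Laurent polynomial, because the highest and lowest terms of a product do not cancel.

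**Theorem 3.** Apply Lemma 1 with $k=1$, $\beta=1/2$ and $M=(x_1,\dots,x_l,x_1',\dots,x_l')$. Write the blocks as $(c_{j1},\dots,c_{jl},c'_{j1},\dots,c'_{jl})$, and put

$$Y_i=x_i+\sum_j\tau_jc_{ji},\qquad Y_i'=x_i'+\sum_j\tau_jc'_{ji}.$$

These are nonzero elements of $\mathbb F[\tau]$ of degree at most one. By (4), $\prod_iY_i=\prod_iY_i'$.

The polynomial $Y_1$ has degree exactly one, so it is prime. Hence $Y_i'=gY_1$ for some $i$ and some nonzero $g\in\mathbb F$. Comparing coefficients gives

$$x_i'=gx_1,\qquad c'_{ji}=gc_{j1}\quad\text{for all }j.\tag{11}$$

At least one block is $1$-pure, and for it $c_{j1}$ is a monomial. So $g=c'_{ji}/c_{j1}$ is a Laurent polynomial with at most $C$ terms. ∎

**Theorem 2, upper bound.** The case $t\ge2s$ is trivial. Otherwise, repeat the preceding argument with $l=\lambda=2$, $\beta=\kappa\ge1/2$ and $M=(x,y,x',y')$. Outside at most $\binom Ns^{\kappa+\varepsilon}$ supports, we obtain (11) with $g$ a Laurent polynomial and $J>\max\{s,t\}/2$.

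If $g$ had at least two terms, then so would every $c'_{ji}$. The blocks have disjoint supports, so this would give $2J\le\|x_i'\|_0\le\max\{s,t\}$, a contradiction. Thus $x'/x$ or $y'/x$ is a monomial, and the two pairs are equivalent.

**Theorem 2, lower bound.** A *run* of a set is a maximal interval contained in it. Prescribe an ordered list of $r\le s$ run lengths with sum $s$. The number of subsets of $[N-1]$ with these runs is

$$\binom{N-s}{r}\ge\Big(\frac N{2s}\Big)^r.\tag{12}$$

First take $r=\lfloor s/2\rfloor$, with all run lengths at least two. Let $u_A$ be the sum of $w^a$ over all $a$ with $a,a+1\in A$. Both $(1+w)u_A$ and $(1+2w)u_A$ have support $A$. The pairs

$$\big((1+w)u_A,\ 1+2w\big),\qquad\big((1+2w)u_A,\ 1+w\big)$$

are feasible and have the same convolution. They are inequivalent because $u_A$ is not a monomial. So $A$ is $t$-ambiguous. This is the construction of [1].

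Next take $r=\min\{s,\lfloor t/2\rfloor\}$, and let $x=\sum_{a\in A}w^a$. Then $(1-w)x\in\mathcal P_N$ has $2r\le t$ terms. The pairs $(x,\,1-w)$ and $(1,\,(1-w)x)$ show that $A$ is $t$-ambiguous. The same argument applies to every $A\subseteq[N-1]$ with at most $t/2$ runs, and hence to every $A\subseteq[N-1]$ when $t\ge2s$.

The larger of the two values of $r$ is at least $\kappa s-1$. Since $\binom Ns\le(eN/s)^s$, (12) gives

$$\frac{\log U}{\log\binom Ns}\ge\Big(\kappa-\frac1s\Big)\frac{\log(N/(2s))}{\log(eN/s)}\ge\kappa-\varepsilon$$

for $C$ large enough. ∎

**Corollary 1.** When $t=s$, both supports of an unidentifiable pair are $s$-ambiguous. Theorem 2 with $\varepsilon/2$ gives the upper bound.

For the lower bound, let $\mathcal R$ be the first family constructed above, and let $A,B\in\mathcal R$. The pairs

$$\big((1+w)u_A,\ (1+2w)u_B\big),\qquad\big((1+2w)u_A,\ (1+w)u_B\big)$$

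have the same convolution. They are equivalent only if $B$ is a translate of $A$. For large $C$, this leaves at least $|\mathcal R|(|\mathcal R|-N)\ge|\mathcal R|^2/2\ge\binom Ns^{1-\varepsilon}$ pairs of supports. ∎

## Appendix D: Proof of Theorem 4

Suppose that $\eta=xy-x'y'$ has at most $\theta s$ terms. Apply Lemma 1 to $M=(x,y,x',y',\eta)$ with $k=2$ and $\beta=(3+\theta)/2$. Outside the stated fraction of supports, there are more than $\theta s$ blocks that are $1$-pure and more than $\theta s$ that are $2$-pure.

Let $Y_1,\dots,Y_5\in\mathbb F[\tau]$ be the entries of $M+\sum_j\tau_jM_j$, and let $\bar Y_i$ be their linear parts. By (4),

$$Y_1Y_2-Y_3Y_4=Y_5.$$

The quadratic terms give $\bar Y_1\bar Y_2=\bar Y_3\bar Y_4\ne0$. After exchanging $x'$ and $y'$ if necessary, unique factorization gives $\bar Y_3=g\bar Y_1$ and $\bar Y_4=g^{-1}\bar Y_2$ for some nonzero $g\in\mathbb F$.

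A $1$-pure block shows that $g$ is a Laurent polynomial, and a $2$-pure block shows the same for $g^{-1}$. So $g$ is a monomial.

Write $Y_3=g(Y_1+a)$ and $Y_4=g^{-1}(Y_2+b)$ with $a,b\in\mathbb F$. Then

$$Y_5=-bY_1-aY_2-ab.$$

If $b\ne0$, every $1$-pure block has a nonzero fifth entry. This forces $\|\eta\|_0>\theta s$, a contradiction. So $b=0$, and likewise $a=0$. Therefore $(x',y')=(gx,g^{-1}y)$, which is equivalent to $(x,y)$. ∎

## Appendix E: Proofs of Theorem 5 and Corollary 2

We first show that, for nondegenerate $\Phi$ and $v\in\mathbb F^k$,

$$\Phi(X+v)=\Phi(X)\text{ identically}\ \Longrightarrow\ v=0.\tag{13}$$

Indeed, the hypothesis gives $\Phi(X+jv)=\Phi(X)$ for every integer $j$, so $\sum_iv_i\,\partial\Phi/\partial X_i=0$. The partial derivatives have complex coefficients and are independent over $\mathbb C$, so they are independent over $\mathbb F$. Hence $v=0$.

Apply Lemma 1 to $M=(x,x')$ with $q=2k$, $\lambda=k$ and $\beta=k-1/2$. The exceptional supports do not depend on $\Phi$. Outside them we obtain $J>(k-1/2)s$ blocks $(c_j,c_j')$ with $c_j\ne0$, including an $i$-pure block for every $i$. Let $\mathcal V\subseteq\mathbb F^{2k}$ be their span over $\mathbb F$. By (4),

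$$\Phi(x+c)=\Phi(x'+c')\qquad\text{for all }(c,c')\in\mathcal V.\tag{14}$$

**The affine map.** Dividing an $i$-pure block by a monomial gives a vector $(e_i,L_i)\in\mathcal V$, where $e_i$ is the $i$th unit vector and $L_i$ has Laurent polynomial entries. Let $L$ be the matrix with columns $L_i$, and put $b=x'-Lx$.

Since $(c,Lc)\in\mathcal V$ for every $c\in\mathbb F^k$, (14) gives

$$\Phi(X)=\Phi(LX+b)\quad\text{identically}.\tag{15}$$

If $Lv=0$, then (15) implies $\Phi(X+v)=\Phi(X)$, so $v=0$. Thus $L$ is invertible, and (13) shows that at most one $b$ satisfies (15).

For each block, $(0,\,c_j'-Lc_j)$ lies in $\mathcal V$. By (14), the identity (15) therefore also holds with $b+c_j'-Lc_j$ in place of $b$. Hence

$$c_j'=Lc_j\ne0\qquad\text{for all }j.$$

**The form of $L$.** Suppose that some column $L_i$ has at least two terms in total. We claim that every block then contains at least two terms outside the entry belonging to $x_i$.

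- If $c_j$ has a nonzero entry other than the $i$th, then that entry and $c_j'$ supply one term each.
- Otherwise $c_j'=c_{ji}L_i$ with $c_{ji}\ne0$, and this vector has at least two terms.

The tuple $M$ has at most $(2k-1)s$ terms outside $x_i$. So $2J\le(2k-1)s$, a contradiction.

Each column of $L$ therefore consists of a single monomial. Since $L$ is invertible, it permutes the inputs and multiplies them by monomials. By (15), $X\mapsto LX+b$ is a symmetry, and it maps $x$ to $x'$.

If $\Phi$ is homogeneous, the top-degree part of (15) gives $\Phi(X)=\Phi(LX)$. The uniqueness of $b$ then gives $b=0$. This proves Theorem 5. ∎

For Corollary 2, take $\Phi=\sum_{i=1}^p\prod_{j=1}^lX_{ij}$, which is homogeneous. Since $l\ge2$, its partial derivatives are distinct products of variables, so it is nondegenerate. In the identity $\Phi(LX)=\Phi(X)$, each of the $p$ products must map to one of the $p$ products with coefficient $1$. These are exactly the operations listed in the corollary. ∎
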